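\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Weak integrated $\Gamma_2$ and metastable states]{The weak integrated $\Gamma_2$ criterion at one scale: metastable states and integral curvature bounds.}
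\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a symmetric Markov semi-group with transition densities on a probability space. We show that the weak integrated $\Gamma_2$ inequality of Cattiaux and Guillin, for a single pair of constants $(\beta,s)$, forces the invariant measure to split. Up to a mass $O(\beta s)$, it is a mixture of disjointly supported states with Poincar\'e constant at most $(1+\theta)\beta$ and mean Fisher information $O(s)$. The implied constants depend on $\theta$ only, and the converse holds with errors of the same order. We deduce a dimension free Bakry--\'Emery--Lichnerowicz theorem for complete weighted manifolds of finite measure. If the part of the curvature lying below $\kappa>0$ is small in $\mathbb L^p$, for some $3/2<p\le 2$, then most of the measure consists of almost stationary states, each having almost the spectral gap predicted by $\kappa$.
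\end{abstract}

\maketitle

\section{Introduction, setting and statement of the results.}\label{secintro}

For an ergodic symmetric diffusion with generator $A$ and invariant probability measure $\mu$, the Poincar\'e inequality with constant $\beta$ is equivalent to the integrated $\Gamma_2$ criterion $\mu(|\nabla f|^2)\le\beta\,\mu((Af)^2)$, see \cite{Led,BGL}. In \cite{CG}, P.~Cattiaux and A.~Guillin allowed an error term:
$$\mu(|\nabla f|^2)\le\beta\,\mu((Af)^2)+s\,\Osc^2(f).$$
They regard $\beta$ as a function of $s$, and compare its behaviour as $s\to0$ with weak Poincar\'e inequalities. They also observe that the inequality holds for every $\mu$ when $\beta s=1/16$.

This observation singles out the dimensionless number $\beta s$. What does the inequality say about $\mu$ when it holds for \emph{one} pair $(\beta,s)$ with $\beta s$ small?

It cannot give a rate of convergence to equilibrium, because it is satisfied by two Gaussian wells placed very far apart (Example \ref{exwells}). We shall prove that this is the general picture. The measure is then essentially made of wells which hardly communicate, and each well satisfies a true Poincar\'e inequality with constant close to $\beta$. No curvature assumption is needed, and the estimates involve neither the dimension nor the number of wells.

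\subsection{Setting.}\label{subsecsetting}

Let $(X,\mu)$ be a probability space. We write $\mu(f)$ for the integral of $f$, $\|f\|$ for its $\mathbb L^2(\mu)$ norm, and $\Osc(f)=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. Let $P_t=e^{tA}$ be a strongly continuous semi-group of self-adjoint, positivity preserving operators on $\mathbb L^2(\mu)$, with $P_t1=1$. \emph{Throughout the paper we assume}
\begin{equation}\tag{D}
P_tf(x)=\int r_t(x,y)f(y)\,\mu(dy)\quad\text{for some kernel $r_t$, for every $t>0$.}
\end{equation}
This covers the diffusions of \cite{CG}, reversible Markov chains on a countable set, and $A=\Delta-\nabla V\cdot\nabla$ on a complete manifold when $V$ is smooth and $\mu=e^{-V}\mathrm{vol}$ is a probability measure.

Let $m_t=r_t\,\mu\otimes\mu$ be the law of $(X_0,X_t)$ for the stationary process, and set
\begin{equation}\label{eqform}
D_t(f)=\mu\big(f(f-P_tf)\big)=\frac12\int(f(x)-f(y))^2\,dm_t,\qquad \cE(f)=\lim_{t\downarrow0}\frac{D_t(f)}t .
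\end{equation}
The limit is increasing and $\cE$ is the Dirichlet form. We denote by $\cB$ the algebra of bounded functions with $\cE(f)<\infty$.

A non-zero $\varphi\in\cB$ with $0\le\varphi\le1$ defines a probability measure $\nu=\varphi^2\mu/\mu(\varphi^2)$, which we call a \emph{state}. Its Fisher information is $I(\nu|\mu)=\cE(\varphi)/\mu(\varphi^2)$. Its Dirichlet form is given, for $f\in\cB$, by
\begin{equation}\label{eqground}
\mu(\varphi^2)\,\cE_\nu(f)=\lim_{t\downarrow0}\frac1{2t}\int\varphi(x)\varphi(y)(f(x)-f(y))^2\,dm_t=\cE(\varphi f)-\cE(\varphi,\varphi f^2).
\end{equation}
Its Poincar\'e constant $C_P(\nu)$ is the least $b$ such that $\Var_\nu(f)\le b\,\cE_\nu(f)$ on $\cB$. For diffusions $\cE(f)=\mu(|\nabla f|^2)$ and $\cE_\nu(f)=\nu(|\nabla f|^2)$, so that $C_P(\nu)$ has its usual meaning.

\begin{definition}\label{defdec}
A \emph{$b$-decomposition} of $\mu$ is a finite, possibly empty, family of states $\nu_j=\varphi_j^2\mu/\pi_j$, where $\pi_j=\mu(\varphi_j^2)$, such that $\varphi_i\varphi_j=0$ for $i\ne j$ and $C_P(\nu_j)\le b$ for all $j$. Its \emph{lost mass} and its \emph{leak} are
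$$\pi_0=1-\sum_{j\ge1}\pi_j,\qquad \cL=\sum_{j\ge1}\pi_j\,I(\nu_j|\mu)=\sum_{j\ge1}\cE(\varphi_j).$$
\end{definition}

Thus $\mu-\sum_j\pi_j\nu_j$ is a non-negative measure of mass $\pi_0$. The leak is an essential part of the definition. Any smooth measure can be cut into tiny cubes with tiny Poincar\'e constants, but the leak is then huge. Smallness of $b\cL$ means that, on average, the states reach their own equilibrium much faster than they decay, i.e.\ that they are metastable.

\subsection{The results and earlier work.}\label{subsecresults}

For $\beta,s>0$ we say that $W(\beta,s)$ holds if
\begin{equation}\label{eqW}
\cE(f)\le\beta\,\|Af\|^2+s\,\Osc^2(f)\qquad\text{for all bounded }f\in\cD(A).
\end{equation}
This is (WI$\Gamma_2$Osc) of \cite{CG} at one scale. The letter $C$ denotes universal constants, which may vary from line to line.

\begin{theorem}\label{thmmain}
Assume {\rm(D)} and let $0<\theta\le1$.
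\begin{enumerate}
\item If $W(\beta,s)$ holds, then $\mu$ has a $(1+\theta)\beta$-decomposition with
$$\pi_0\le C\theta^{-4}\,\beta s,\qquad\cL\le C\theta^{-3}\,s,\qquad I(\nu_j|\mu)\le\frac{\theta}{10\beta}\ \text{ for all }j.$$
\item If $\mu$ has a $b$-decomposition, then $W((1+\theta)b,s)$ holds whenever $s\ge4\theta^{-1}(\cL+\pi_0/b)$.
\end{enumerate}
\end{theorem}

Both implications are linear in the error, so they identify the optimal rate in the weak criterion. Let $\sigma(\beta)$ be the infimum of the $s$ for which $W(\beta,s)$ holds, and let $\Theta(b)$ be the infimum of $\cL+\pi_0/b$ over all $b$-decompositions. Taking $\theta=1$ we get
$$\Theta(2\beta)\le C\,\sigma(\beta)\quad\text{and}\quad\sigma(2\beta)\le4\,\Theta(\beta)\qquad\text{for all }\beta>0 .$$

The proof also describes the dynamics at times $\beta\ll t\ll1/s$. For a finite partition $\cP$, we denote by $E_\cP$ the conditional expectation given $\cP$.

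\begin{theorem}\label{thmplateau}
Assume {\rm(D)} and $W(\beta,s)$. There is a finite partition $\cP$ of $X$ such that, for all $t>0$, the stationary process is in different cells at times $0$ and $t$ with probability at most $Cs(\beta+t)$, and
$$\|P_tf-E_\cP f\|^2\le C\big(e^{-2t/\beta}+s(\beta+t)\big)\,\|f\|_\infty^2\qquad\text{for all bounded }f.$$
\end{theorem}

Unlike a spectral gap, $W(\beta,s)$ follows from a curvature bound which holds only in the mean. Let $M$ be a complete connected Riemannian manifold of dimension $n$, without boundary. Let $V$ be smooth, with $\mu=e^{-V}\mathrm{vol}$ a probability measure. Fix $N\in[\max(n,2),\infty]$, where $N=n$ is allowed only for constant $V$, and let $\rho(x)$ be the smallest eigenvalue at $x$ of
$$\Ric+\Hess V-\frac{dV\otimes dV}{N-n}.$$
The last term is absent if $N=\infty$ or $N=n$. On $\mathbb R^n$ with $N=\infty$, $\rho$ is the smallest eigenvalue of $\Hess V$. If $\rho\ge\kappa>0$ everywhere, the theorems of Lichnerowicz and of Bakry and \'Emery \cite{BE,BGL} give $C_P(\mu)\le(1-1/N)/\kappa$.

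\begin{theorem}\label{thmcurv}
In this setting let $3/2<p\le2$, $0<\theta\le1$ and $\kappa,\delta>0$, and assume that
\begin{equation}\label{eqdeficit}
\mu\big((1-\rho/\kappa)_+^{\,p}\big)\le\delta .
\end{equation}
Then $\mu$ has a decomposition with
$$C_P(\nu_j)\le(1+\theta)\,\frac{1-1/N}{\kappa}\ \text{ for all }j,\qquad\pi_0+\frac{\cL}\kappa\le C(p,\theta)\,\delta .$$
The constant $C(p,\theta)$ depends only on $p$ and $\theta$, and $C(2,\theta)\le C\theta^{-5}$.
\end{theorem}

No pointwise lower bound on $\rho$ is assumed.
\medskip

The closest precedent for Theorem \ref{thmmain} comes from group theory. In his work on sofic approximations of Kazhdan groups, G.~Kun \cite[Theorem 3]{Kun} considered sequences of $d$-regular graphs. He proved that they satisfy a contraction inequality with a vanishing $\mathbb L^\infty$ error if and only if they become disjoint unions of expanders once a vanishing proportion of the edges is modified. Two ideas of Section \ref{secpart} are his: a set is improved by smoothing its indicator and taking a level set, and small sets are removed first. His statement is asymptotic and does not preserve the value of the gap. His proof uses the bounded degree, through the size of the neighbourhoods of an exceptional set, and this has no counterpart for a diffusion. We use a variational choice of the cells and random signs instead. This gives universal constants and the linear error.

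Metastable decompositions have also been derived from a gap between consecutive eigenvalues, see E.~B.~Davies \cite{Dav} and S.~Oveis Gharan and L.~Trevisan \cite{OT}, with constants depending on the number of states. Such a gap is a special case of \eqref{eqW}, and we return to it in Corollary \ref{corgap}. For the potential theoretic approach see \cite{BEGK}.

The results on variable curvature that we know bound the spectral gap of $\mu$ itself, and so need hypotheses which exclude bottlenecks. E.~Aubry \cite{Aub} extends the Lichnerowicz bound under \eqref{eqdeficit} for constant $V$, $p>n/2$ and $\delta\le\delta(n,p)$. G.~Carron and C.~Rose \cite{CR} use spectral and Kato type conditions, and L.~Veysseire \cite{Vey} uses the harmonic mean of a positive $\rho$. P.~Cattiaux, M.~Fathi and A.~Guillin \cite{CFG} combine $\mu(\rho)$ with a functional inequality known beforehand. For $p<n/2$, and for weighted measures already on the line, \eqref{eqdeficit} gives no bound on $C_P(\mu)$ (Examples \ref{exwells} and \ref{exneck}). Theorem \ref{thmcurv} says that for $3/2<p\le2$, in every dimension and up to a small mass, bottlenecks are the only obstruction.
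\medskip

In Section \ref{secpart} we build the partition and prove Theorem \ref{thmplateau}. In Section \ref{secstates} we turn its cells into states and prove Theorem \ref{thmmain}. Section \ref{seccurv} contains the proof of Theorem \ref{thmcurv}, and Section \ref{secex} some examples and consequences. A few elementary facts are collected in the Appendix.

\section{From the weak criterion to a partition.}\label{secpart}

Replacing $A$ by $\beta A$ multiplies $\cE$ and $\cL$ by $\beta$, divides Poincar\'e constants by $\beta$, and turns $W(\beta,s)$ into $W(1,\beta s)$. We therefore assume $W(1,\eps)$, with $\eps=\beta s$.

Since $\frac d{dt}\cE(P_tf)=-2\|AP_tf\|^2$ and $\Osc(P_tf)\le\Osc(f)$, Gronwall's lemma gives, as in \cite[Section 2]{CG},
\begin{equation}\label{eqdecay}
\cE(P_tf)\le e^{-2t}\cE(f)+4\eps\qquad\text{for }f\in\cB,\ |f|\le1 .
\end{equation}
This is the only way in which the hypothesis will be used.

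Put $K=P_6$, $m=m_6$ and $D=D_6$. The boundary of a set $S$ is measured by
$$\partial S=D(\mathbf 1_S)=m(S\times S^c).$$
By the spectral theorem and $\lambda e^{-\lambda}\le1-e^{-6\lambda}\le\min(1,6\lambda)$,
\begin{equation}\label{eqspectral}
D(f)\le\|f\|^2,\qquad D(f)\le6\,\cE(f),\qquad\cE(P_tf)\le D(f)\ \text{ for }t\ge1 .
\end{equation}
Applying \eqref{eqdecay} to $P_1f$ with $t=5$, we obtain $D(Kf)\le6e^{-10}D(f)+24\eps$ for every measurable $f$ with $|f|\le1$.

By Lemma \ref{lemcompact}, the set $\{Kf:|f|\le1\}$ is relatively compact in $\mathbb L^2(\mu)$, so it has a finite $\sqrt\eps$-net made of simple functions. Let $\cG$ be the finite $\sigma$-algebra they generate, with null atoms discarded, and let $\Pi$ be the conditional expectation given $\cG$. Then
\begin{equation}\label{eqnet}
\|Kf-\Pi Kf\|^2\le\eps\qquad\text{for }|f|\le1 .
\end{equation}
Hence $D(\Pi Kf)\le2D(Kf)+2\eps\le\gamma D(f)+50\eps$, where $\gamma=12e^{-10}$. Take $f=\sum_j\pm\mathbf 1_{S_j}$, where the $S_j$ are finitely many disjoint sets, and average over independent uniform signs. Since $D$ is a quadratic form, we get
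\begin{equation}\label{eqsigns}
\sum_jD(\Pi K\mathbf 1_{S_j})\le\gamma\sum_j\partial S_j+50\eps .
\end{equation}
The error is paid only once, whatever the number of sets.

\subsection{Improving a set.}
From now on $\alpha=1/48$.

\begin{lemma}\label{lemround}
For every $S\in\cG$ there is $S'\in\cG$ with
$$\partial S'+\alpha\,\mu(S\triangle S')\le\tfrac14\,\partial S+126\,D(\Pi K\mathbf 1_S).$$
\end{lemma}

\begin{proof}
Let $g=\Pi K\mathbf 1_S$. Since $0\le g\le1$ and $S\in\cG$, we have $\mu(|g-\mathbf 1_S|)=2\,\partial S$. By Markov's inequality, the set $T=\{1/6<g<5/6\}$ has measure at most $12\,\partial S$, and
$$\mu(S\triangle\{g>r\})\le6\,\partial S\qquad\text{for }1/3\le r\le2/3 .$$
Let $\hat g=\min(2/3,\max(1/3,g))$. If $x\notin T$ and $\hat g(x)\ne\hat g(y)$, then $|g(x)-g(y)|\ge1/6$. So $|\hat g(x)-\hat g(y)|\le6(g(x)-g(y))^2$ for $x\notin T$. Using the Cauchy--Schwarz inequality on $\{x\in T\}$, we get
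$$\int_{1/3}^{2/3}\partial\{g>r\}\,dr=\frac12\int|\hat g(x)-\hat g(y)|\,dm\le\frac12\Big(\sqrt{24\,\partial S\,D(g)}+12D(g)\Big).$$
Thus one of these level sets $S'$ satisfies
$$\partial S'\le\sqrt{54\,\partial S\,D(g)}+18D(g)\le\tfrac18\,\partial S+126\,D(g).$$
It also satisfies $\alpha\mu(S\triangle S')\le\frac18\partial S$.
\end{proof}

\subsection{Choice of the cells.}
All sets in this subsection belong to $\cG$. For $S\subset R$ write $\partial_RS=m(S\times(R\setminus S))$. We say that $S$ is \emph{stable in $R$} if
$$\partial_RS\le\partial_RS'+\alpha\,\mu(S\triangle S')\qquad\text{for all }S'\subset R .$$
Note that $R$ is stable in $R$. Start from $R_1=X$. As long as $R_j$ is not empty, let $S_j$ be a non-empty stable subset of $R_j$ of least measure, and put $R_{j+1}=R_j\setminus S_j$. Since $\cG$ is finite, this produces a finite partition $\cP=(S_j)$.

\begin{lemma}\label{lemcells}
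We have $B:=\sum_j\partial S_j\le C\eps$. Moreover, if $U\in\cG$, $U\subset S_j$ and $\mu(U)\le\mu(S_j)/2$, then
\begin{equation}\label{eqexpand}
\alpha\,\mu(U)\le m(U\times(S_j\setminus U))+\partial S_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $S_j'$ be given by Lemma \ref{lemround}, and test the stability of $S_j$ against $S_j'\cap R_j$. This gives
$$\partial_{R_j}S_j\le\partial S_j'+\alpha\mu(S_j\triangle S_j')\le\tfrac14\,\partial S_j+126\,D(\Pi K\mathbf 1_{S_j}).$$
The left hand sides add up to $\sum_{j<i}m(S_j\times S_i)=B/2$. As $126\gamma\le1/8$, \eqref{eqsigns} yields $B/2\le B/4+B/8+6300\,\eps$, which is the first claim.

Now let $U'$ minimize $\partial_{R_j}U'+\alpha\mu(U\triangle U')$ among the subsets of $R_j$. By the triangle inequality for $\mu(\cdot\,\triangle\,\cdot)$, $U'$ is stable in $R_j$. So either $U'$ is empty, or $\mu(U')\ge\mu(S_j)\ge2\mu(U)$. In both cases $\mu(U\triangle U')\ge\mu(U)$. Comparing $U'$ with the competitor $U$, we find
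$$\alpha\mu(U)\le\alpha\mu(U\triangle U')\le\partial_{R_j}U\le m(U\times(S_j\setminus U))+\partial S_j.\qedhere$$
\end{proof}

\subsection{The variance inside the cells.}
Write $\Var(f|\cP)=\|f-E_\cP f\|^2$. We first run Cheeger's argument with an additive error. A matrix version of this step appears in \cite[Lemma 3.14]{Q}, where it is credited to Alekseev, Liu and Thom.

Let $g$ be $\cG$-measurable with $|g|\le1$. Let $c$ be the function equal on each $S_j$ to a median of $g$ on $S_j$. Put $h=(g-c)|g-c|$ and $Y=\|g-c\|^2$. Apply \eqref{eqexpand} to $S_j\cap\{h>r\}$ and to $S_j\cap\{h<-r\}$, and integrate over $0<r<4$:
$$\alpha\int_{S_j}|h|\,d\mu\le\frac12\int_{S_j\times S_j}|h(x)-h(y)|\,dm+8\,\partial S_j .$$
On $S_j\times S_j$ we have $|h(x)-h(y)|\le|g(x)-g(y)|\,(|g-c|(x)+|g-c|(y))$. Summing over $j$ and using the Cauchy--Schwarz inequality, we get $\alpha Y\le\sqrt{2D(g)Y}+8B$. Hence
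$$\Var(g|\cP)\le Y\le2\alpha^{-2}D(g)+16\alpha^{-1}B .$$
If $|f|\le1$ and $t\ge6$, we may take $g=\Pi P_tf$. By \eqref{eqnet} and \eqref{eqspectral}, $\|P_tf-g\|^2\le\eps$ and $D(g)\le12\,\cE(P_tf)+2\eps$. So, for a universal $C_0$,
\begin{equation}\label{eqrough}
\Var(P_tf|\cP)\le C_0\big(\cE(P_tf)+\eps\big)\qquad\text{for }|f|\le1,\ t\ge6 .
\end{equation}

The constant $C_0$ is large, but a second use of \eqref{eqdecay} removes it. For $f\in\cB$ with $|f|\le1$, the inequality $(1-z)^2\le1-z^2$ on $[0,1]$ gives
$$\|f-P_tf\|^2\le\|f\|^2-\|P_tf\|^2=2\int_0^t\cE(P_uf)\,du\le\cE(f)+8t\eps .$$
Since $\Var(f|\cP)^{1/2}\le\|f-P_tf\|+\Var(P_tf|\cP)^{1/2}$, we obtain for $0<\eta\le1$ and $t\ge6$
$$\Var(f|\cP)\le(1+\eta)\big(\cE(f)+8t\eps\big)+\frac{2C_0}\eta\big(e^{-2t}\cE(f)+5\eps\big).$$
Choose $t=\max(6,\frac12\ln(2C_0/\eta^2))$, which is at most $C/\eta$. This proves

\begin{proposition}\label{propvar}
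Under $W(1,\eps)$, for all $0<\eta\le1$ and $f\in\cB$,
$$\Var(f|\cP)\le(1+2\eta)\,\cE(f)+C\eta^{-1}\eps\,\|f\|_\infty^2 .$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thmplateau}]
The probability that $X_0$ and $X_t$ lie in different cells is $B_t=\sum_jD_t(\mathbf 1_{S_j})$. By the spectral theorem $D_t\le\max(1,t/6)D$, so $B_t\le C\eps(1+t)$.

Let $|f|\le1$. The second claim is trivial for $t<6$. For $t\ge6$ we have $\cE(P_tf)\le e^{-2(t-1)}+4\eps$ by \eqref{eqdecay} and \eqref{eqspectral}. So \eqref{eqrough} gives $\|P_tf-E_\cP P_tf\|^2\le C(e^{-2t}+\eps)$. Finally $g=E_\cP(P_tf-f)$ is constant on the cells and $|g|\le2$, whence
$$\|g\|^2=\mu\big(f(P_tg-g)\big)\le\int|g(x)-g(y)|\,dm_t\le4B_t.\qedhere$$
\end{proof}

\section{From the partition to the states, and back.}\label{secstates}

We now remove the error term from Proposition \ref{propvar}, by discarding a set of small capacity. This plays the role of the trimming of near-expanders in graph theory \cite{SW}. Capacities are also used in \cite{CCG}, to pass from weak to weighted Poincar\'e inequalities. Here we have to treat all the cells at once, keep the constant close to $1$, and keep the loss linear in $\eps$. We still assume $W(1,\eps)$, and we fix $\eta=\theta/10$.

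\subsection{Smoothing the cells.}
Put $u_j=(2K\mathbf 1_{S_j}-1)_+$ and $\Omega_j=\{u_j>0\}$. Since $\sum_jK\mathbf 1_{S_j}=1$, the $\Omega_j$ are disjoint. The map $z\mapsto(2z-1)_+$ is $2$-Lipschitz and fixes $0$ and $1$. By \eqref{eqspectral}, and since $\mu(|K\mathbf 1_{S}-\mathbf 1_S|)=2\,\partial S$, we get
\begin{equation}\label{eqsoft}
\sum_j\cE(u_j)\le4B,\qquad\sum_j\mu(|u_j-\mathbf 1_{S_j}|)\le4B .
\end{equation}
Let $\cQ$ be the partition formed by the $\Omega_j$ and the complement of their union. Consider the function equal on each $\Omega_j$ to the mean of $f$ over $S_j$, and to $0$ elsewhere. It agrees with $E_\cP f$ outside $\bigcup_j(S_j\setminus\Omega_j)$, a set of measure at most $4B$. Therefore $\Var(f|\cQ)\le\Var(f|\cP)+16B\|f\|^2_\infty$, and
\begin{equation}\label{eqvarQ}
\Var(f|\cQ)\le(1+2\eta)\,\cE(f)+C\eta^{-1}\eps\,\|f\|_\infty^2\qquad\text{for }f\in\cB .
\end{equation}

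\subsection{A small set meeting all slow functions.}
Call $h\in\cB$ \emph{slow} if
$$h\ne0,\qquad E_\cQ h=0,\qquad\cE(h)\le(1-4\eta)\|h\|^2 .$$

\begin{lemma}\label{lemslow}
If $h_1,\dots,h_k$ are slow and $\sum_lh_l^2\le1$, then $\sum_l\|h_l\|^2\le C\eta^{-3}\eps$.
\end{lemma}

\begin{proof}
We use Schoenberg's classical Gaussian embedding. Let $\mathbf h=(h_1,\dots,h_k)$, let $G$ be a standard Gaussian vector in $\mathbb R^k$, and set
$$f_1=\eta^{-1/2}\cos\big(\sqrt\eta\,\langle G,\mathbf h\rangle\big),\qquad f_2=\eta^{-1/2}\sin\big(\sqrt\eta\,\langle G,\mathbf h\rangle\big).$$
With $d=|\mathbf h(x)-\mathbf h(y)|\le2$, we have
$$\mathbb E\sum_{i=1,2}(f_i(x)-f_i(y))^2=\frac2\eta\big(1-e^{-\eta d^2/2}\big)\in\big[(1-\eta)d^2,\,d^2\big].$$
The upper bound, \eqref{eqform} and monotone convergence give $\mathbb E\sum_i\cE(f_i)\le\sum_l\cE(h_l)$. Next,
$$\Var(f|\cQ)=\sum_{\Omega\in\cQ,\ \mu(\Omega)>0}\frac1{2\mu(\Omega)}\int_\Omega\int_\Omega(f(x)-f(y))^2\,\mu(dx)\mu(dy).$$
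So the lower bound gives $\mathbb E\sum_i\Var(f_i|\cQ)\ge(1-\eta)\sum_l\|h_l\|^2$. Apply \eqref{eqvarQ} to $f_1$ and $f_2$ and take expectations:
$$(1-\eta)\sum_l\|h_l\|^2\le(1+2\eta)(1-4\eta)\sum_l\|h_l\|^2+C\eta^{-2}\eps .$$
It remains to note that $(1+2\eta)(1-4\eta)\le1-2\eta$.
\end{proof}

\begin{lemma}\label{lempsi}
There is $\psi\in\cB$ with $0\le\psi\le1$ and $\cE(\psi)+\mu(1-\psi)\le C\eta^{-3}\eps$, such that no slow function vanishes almost everywhere on $\{\psi=0\}$.
\end{lemma}

\begin{proof}
By Zorn's lemma there is a maximal set $\cH$ of slow functions, all of whose finite subfamilies satisfy $\sum h^2\le1$. It is at most countable, since $\sum_{h\in\cH}\|h\|^2\le1$. Let $\omega=(\sum_{h\in\cH}h^2)^{1/2}$. By the contraction principle \eqref{eqcontr} and Lemma \ref{lemslow},
$$\cE(\omega)\le\sum_{h\in\cH}\cE(h)\le\mu(\omega^2)\le C\eta^{-3}\eps .$$
If a slow function vanished on $\{\omega\ge1/2\}$, we could add to $\cH$ a small multiple of it which is not yet in $\cH$. This would contradict maximality.

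Take $\psi=\min(1,(2-4\omega)_+)$. Then $\{\psi=0\}=\{\omega\ge1/2\}$, $\cE(\psi)\le16\,\cE(\omega)$, and $\mu(1-\psi)\le\mu(\omega>1/4)\le16\mu(\omega^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmmain}(1).}
Put $\chi_j=\psi u_j$. The $u_j$ have disjoint supports and take values in $[0,1]$. Hence \eqref{eqcontr} gives $\sum_j\cE(\chi_j)\le2\cE(\psi)+2\sum_j\cE(u_j)$, and
$$1-\sum_j\chi_j^2=1-\Big(\psi\sum_ju_j\Big)^2\le2(1-\psi)+2\Big(1-\sum_ju_j\Big).$$
By \eqref{eqsoft} and Lemma \ref{lempsi},
\begin{equation}\label{eqchi}
\sum_j\cE(\chi_j)+\mu\Big(1-\sum_j\chi_j^2\Big)\le C\eta^{-3}\eps .
\end{equation}

The states are obtained from an obstacle problem. Let $\varphi_j$ minimize
$$J(\varphi)=\cE(\varphi)-\eta\,\mu(\varphi^2)\qquad\text{over }\{\varphi\in\cB:\ 0\le\varphi\le\chi_j\}.$$
A minimizer exists by Lemma \ref{lemcompact} and the lower semi-continuity of $\cE$. The non-zero $\varphi_j$ define disjointly supported states $\nu_j$, and by \eqref{eqchi}
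$$\cL+\eta\pi_0=\eta+\sum_jJ(\varphi_j)\le\eta+\sum_jJ(\chi_j)\le C\eta^{-3}\eps .$$
This gives the announced bounds on $\cL$ and $\pi_0$.

Fix a non-zero $\varphi=\varphi_j$. For $g\in\cB$ and small $\tau>0$, the function $\varphi(1-\tau g^2)$ is a competitor. Differentiating $J$ at $\tau=0$, we obtain
\begin{equation}\label{eqEL}
\cE(\varphi,\varphi g^2)\le\eta\,\mu(\varphi^2g^2).
\end{equation}
With $g=1$ this reads $I(\nu_j|\mu)\le\eta=\theta/10$.

Finally let $f\in\cB$, $g=f-\mu(\varphi f)/\mu(\varphi)$ and $h=\varphi g$. The function $h$ vanishes outside $\Omega_j$ and has mean zero, so $E_\cQ h=0$. It also vanishes on $\{\psi=0\}$, so it is not slow. Hence $\cE(h)\ge(1-4\eta)\|h\|^2$. By \eqref{eqground} and \eqref{eqEL},
$$\pi_j\,\cE_{\nu_j}(f)=\cE(h)-\cE(\varphi,\varphi g^2)\ge(1-5\eta)\,\mu(\varphi^2g^2)\ge(1-5\eta)\,\pi_j\Var_{\nu_j}(f).$$
Thus $C_P(\nu_j)\le(1-\theta/2)^{-1}\le1+\theta$. \qed

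\subsection{Proof of Theorem \ref{thmmain}(2).}
By a time change we may take $b=1$. Let $f\in\cD(A)$ be bounded and non-constant. After an affine change we may assume that $\|f\|_\infty=1$ and $\Osc(f)=2$. Put $\Phi=\sum_j\varphi_j$ and $g=\sum_j\nu_j(f)\varphi_j$. By \eqref{eqdisjoint}, $\cE(g)\le2\cL$. Since $\sum_j\varphi_j(x)\varphi_j(y)\le1$, the first expression in \eqref{eqground} gives
$$\|\Phi f-g\|^2=\sum_j\pi_j\Var_{\nu_j}(f)\le\sum_j\pi_j\,\cE_{\nu_j}(f)\le\cE(f).$$
Moreover $\|(1-\Phi)f\|^2\le\mu(1-\Phi^2)=\pi_0$. Write $z=\cE(f)^{1/2}$, $a=\|Af\|$ and $e=(2\cL+\pi_0)^{1/2}$. Then
$$z^2=\cE(f,g)-\mu\big((f-g)Af\big)\le ze+(z+e)a .$$
This implies $(z-a-2e)(z+e)\le0$, so $z\le a+2e$. Consequently
$$\cE(f)\le(1+\theta)a^2+\frac8\theta e^2\le(1+\theta)\|Af\|^2+\frac4\theta(\cL+\pi_0)\Osc^2(f),$$
as claimed. \qed

\section{Curvature bounded from below in the mean.}\label{seccurv}

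We work in the setting of Theorem \ref{thmcurv}. The operator $A=\Delta-\nabla V\cdot\nabla$ is essentially self-adjoint on $C_0^\infty(M)$. Its semi-group has a smooth kernel, and it is conservative because $M$ is complete and $\mu$ is finite \cite{Gri}.

Bochner's formula leaves us with the error $\mu((\kappa-\rho)_+|\nabla f|^2)$, and no uniform gradient bound is available. For $p=2$ we control $\mu(|\nabla f|^4)$ by $\|f\|_\infty$ and second derivatives, through the integration by parts of Gagliardo and Nirenberg. A small part of the Hessian term then absorbs the result. To go below $p=2$ we use another classical device, and weight Bochner's formula by a function of $|\nabla f|$.

\begin{proposition}\label{propcurv}
Assume \eqref{eqdeficit} with $3/2<p\le2$, and let $0<\eta\le\min(\frac1{10},p-\frac32)$. Then $W(\beta,s)$ holds with
$$\beta=\frac{1-1/N+4\eta}\kappa,\qquad s=c(p,\eta)\,\kappa\delta,$$
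where $c(p,\eta)$ depends only on $p$ and $\eta$, and $c(2,\eta)=48/\eta$.
\end{proposition}

\begin{proof}
Rescale the metric so that $\kappa=1$, and put $k=(1-\rho)_+$. Let $f\in\cD(A)$ with $|f|\le1$. It suffices to show that $\cE(f)\le\beta\|Af\|^2+c(p,\eta)\delta$. Since $P_tf\to f$ in the graph norm, we may assume that $f$ is smooth. Set
$$u=|\nabla f|,\qquad a=|Af|,\qquad H=\big(\Gamma_2(f)-\rho u^2\big)^{1/2}.$$
Bochner's formula and the definition of $\rho$ give
$$H^2\ge\|\Hess f\|_{HS}^2+\frac{(\nabla V\cdot\nabla f)^2}{N-n}\ge\frac{a^2}N .$$
In particular $|\nabla u|\le H$ almost everywhere.
\smallskip

\emph{The weight.} Let $b=4-2p\in[0,1)$, so that $\eta\le(1-b)/2$. Let $L^2=48/\eta$, and define $L'>L$ by $(L/L')^\eta=(1-b)/3$. Put
$$w(r)=\begin{cases}1&\text{if }r\le L,\\ (L/r)^\eta&\text{if }L\le r\le L',\\ \frac{1-b}3\,(L'/r)^b&\text{if }r\ge L'.\end{cases}$$
On these three intervals $q(r)=-rw'(r)/w(r)$ equals $0$, $\eta$ and $b$. Below, $w$ and $q$ are evaluated at $u$. We claim that
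\begin{align}
w\big(a^2+qH(H+a)-H^2\big)&\le(1-1/N+3\eta)\,a^2-\eta\,wH^2,\label{eqpt1}\\
u^2&\le\rho\,wu^2+2L^{-2}wu^4+c\,k^p,\label{eqpt2}
\end{align}
where $c=c(p,\eta)=(L')^bL^{2-b}$.

Where $u\le L'$ we have $q\le\eta$, so the bracket in \eqref{eqpt1} is at most
$$(1+\tfrac\eta2)a^2-(1-\tfrac{5\eta}2)H^2-\eta H^2\le(1-1/N+3\eta)a^2-\eta H^2,$$
and we multiply by $w\le1$. Where $u>L'$ the bracket is at most
$$a^2+aH-(1-b)H^2\le\frac3{2(1-b)}\,a^2-\frac{1-b}2H^2 .$$
Multiplying by $w\le(1-b)/3$ gives at most $a^2/2-\eta wH^2$. Since $N\ge2$, this proves \eqref{eqpt1}.

For \eqref{eqpt2}, note that $r^2w(r)$ is increasing, so that $u^2\le wu^2+L^{-2}wu^4$. Next, $wu^2\le\rho wu^2+kwu^2$. If $k\le L^{-2}u^2$, then $kwu^2\le L^{-2}wu^4$. Otherwise $u<L\sqrt k$, and $w(r)\le(L'/r)^b$ gives $kwu^2\le c\,k^{2-b/2}=c\,k^p$.
\smallskip

\emph{Two integrations by parts.} Fix $o\in M$ and let $\zeta=\min(1,(2-d(o,\cdot)/R)_+)$. This function has compact support and $|\nabla\zeta|\le1/R$. Put
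$$\mathsf H^2=\mu(\zeta^2wH^2),\qquad\mathsf G^2=\mu(\zeta^2wu^4).$$
Both quantities are finite, and so are $\|u\|$ and $\|a\|$. The vector field $Y=\frac12\nabla(u^2)-(Af)\nabla f$ satisfies $|Y|\le u(H+a)$. Its divergence with respect to $\mu$ is $\Gamma_2(f)-a^2=H^2+\rho u^2-a^2$. Testing against the Lipschitz function $\zeta^2w$, we get
$$\mu\big(\zeta^2w(H^2+\rho u^2-a^2)\big)\le\mu\big(\zeta^2wqH(H+a)\big)+\frac2R\|u\|\,(\mathsf H+\|a\|).$$
By \eqref{eqpt1} and \eqref{eqpt2} it follows that
\begin{equation}\label{eqbochner}
\mu(\zeta^2u^2)+\eta\mathsf H^2\le\Big(1-\frac1N+3\eta\Big)\|a\|^2+\frac\eta{24}\mathsf G^2+c\,\delta+\frac2R\|u\|\,(\mathsf H+\|a\|).
\end{equation}
On the other hand $|\nabla(wu^2)|\le2wuH$ and $|f|\le1$, so
$$\mathsf G^2=-\mu\big(f\operatorname{div}_\mu(\zeta^2wu^2\nabla f)\big)\le\mathsf G\,\Big(\|a\|+2\mathsf H+\frac2R\|u\|\Big).$$
Thus $\mathsf G^2\le3\|a\|^2+12\mathsf H^2+12\|u\|^2/R^2$. Insert this in \eqref{eqbochner}, together with $\frac2R\|u\|\mathsf H\le\frac\eta2\mathsf H^2+\frac2{\eta R^2}\|u\|^2$. The terms in $\mathsf H^2$ cancel, and we are left with
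$$\mu(\zeta^2u^2)\le(1-1/N+4\eta)\|a\|^2+c\,\delta+O(1/R).$$
It remains to let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcurv}]
Take $\eta=\min(\theta/24,\,p-3/2)$ in Proposition \ref{propcurv}. Since $N\ge2$, we have $\beta\le(1+\theta/3)(1-1/N)/\kappa$. Apply Theorem \ref{thmmain}(1) with $\theta/3$ in place of $\theta$, and use $(1+\theta/3)^2\le1+\theta$.
\end{proof}

\begin{remark}
For $p=2$ and $\delta\le1$ we may take $\theta=\delta^{1/6}$. The states then satisfy the Bakry--\'Emery--Lichnerowicz bound up to the factor $1+\delta^{1/6}$, and $\pi_0+\cL/\kappa\le C\delta^{1/6}$. By Proposition \ref{propcurv}, Theorem \ref{thmplateau} applies as well: on bounded functions, $P_t$ stays close to one conditional expectation for $1\ll\kappa t\ll1/\delta$. \hfill$\diamondsuit$
\end{remark}

\begin{remark}
We have not tried to optimize the powers of $\theta$. The restriction $p>3/2$ is the condition $b<1$, under which the weight does not destroy the Hessian term. We do not know whether Theorem \ref{thmcurv} holds for $1\le p\le3/2$. \hfill$\diamondsuit$
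\end{remark}

\section{Some examples and consequences.}\label{secex}

\begin{example}\label{exwells}
Let $\mu_R$ be the even mixture of the Gaussian laws $\mathcal N(\pm R,1)$ on the line, and take $N=\infty$, $\kappa=1$. Its density is $(2\pi)^{-1/2}e^{-(x^2+R^2)/2}\cosh(Rx)$, so that $\rho=1-R^2/\cosh^2(Rx)$ and
$$\mu_R\big((1-\rho)_+^p\big)\le R^{2p}e^{-R^2/2},\qquad\text{whereas}\qquad C_P(\mu_R)\ge\Var_{\mu_R}(x)=1+R^2 .$$

Now let $\mu=\mu_R^{\otimes n}$ with $R^2=4\ln n$. Then \eqref{eqdeficit} holds with $\delta=R^{2p}/n$, which tends to $0$. Suppose that $R\ge10$, and let $\nu_j$ be a state with $C_P(\nu_j)\le2$. It gives mass at least $1/2$ to the ball of radius $2\sqrt n$ around its mean $v$. Each $v_i$ is at distance at least $R$ from one of the points $\pm R$, so
$$\mu(|x-v|^2\le4n)\le e^{n/5}\prod_i\mu_R\big(e^{-(x-v_i)^2/20}\big)\le\Big(e^{1/5}\,\frac{1+e^{-R^2/22}}2\Big)^n\le(2/3)^n .$$
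Hence $\pi_j\le2(2/3)^n$. The number of states in Theorem \ref{thmcurv} may therefore have to be exponential in the dimension, however small $\delta$ is. \hfill$\diamondsuit$
\end{example}

\begin{example}\label{exneck}
Join two unit spheres of dimension $n\ge4$ by a neck of size $r$, on which the curvature is $O(r^{-2})$. With constant $V$, $N=n$ and $\kappa=n-1$, condition \eqref{eqdeficit} holds with $\delta=O(r^{n-2p})$. The spectral gap is $O(r^{n-2})$. For $3/2<p<n/2$ both tend to $0$ with $r$. For such $p\le2$, Theorem \ref{thmcurv} provides states with spectral gap at least $n/(1+\theta)$, to be compared with the gap $n$ of each sphere. \hfill$\diamondsuit$
\end{example}

Even a poor bound on $C_P(\mu)$ can force one state to carry almost all the mass.

\begin{corollary}\label{corone}
Under the assumptions of Theorem \ref{thmcurv}, let
$$\pi=1-C(p,\theta)\,\delta\,\max(1,\kappa\,C_P(\mu)).$$
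If $\pi>0$, there is a probability measure $\nu\le\mu/\pi$ with $C_P(\nu)\le(1+\theta)(1-1/N)/\kappa$.
\end{corollary}

\begin{proof}
Summing the Poincar\'e inequality for $\mu$ over the $\varphi_j$ gives
$$1-\pi_0-\sum_j\mu(\varphi_j)^2\le C_P(\mu)\,\cL .$$
Since $\mu(\varphi_j)^2\le\pi_j\,\mu(\varphi_j>0)$ and the supports are disjoint, the sum on the left is at most $\max_{j\ge1}\pi_j$. So some $\pi_j$ is at least $\pi$.
\end{proof}

Our last consequence concerns the weak criterion with a variance as remainder \cite[Remark 2.4]{CG}. It holds whenever the spectrum has a hole.

\begin{corollary}\label{corgap}
Assume {\rm(D)}, and that the spectrum of $-A$ lies in $[0,\lambda]\cup[\Lambda,\infty)$ with $0<\lambda<\Lambda$. Let $k\le\infty$ be the dimension of the spectral subspace of $[0,\lambda]$. For $0<\theta\le1$, $\mu$ has a $(1+\theta)/\Lambda$-decomposition into at most $k$ states, with $\pi_0\le C\theta^{-4}\lambda/\Lambda$ and $\cL\le C\theta^{-3}\lambda$.
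\end{corollary}

\begin{proof}
We have $z\le z^2/\Lambda+\lambda$ on the spectrum. So $\cE(f)\le\Lambda^{-1}\|Af\|^2+\lambda\Var_\mu(f)$, and Theorem \ref{thmmain}(1) applies with $\beta=1/\Lambda$ and $s=\lambda$. By \eqref{eqdisjoint} and the bound on $I(\nu_j|\mu)$, every $g$ in the span of the $\varphi_j$ satisfies $\cE(g)\le\Lambda\|g\|^2/5$. This span therefore has dimension at most $k$.
\end{proof}

\begin{remark}
For finite graphs, \cite[Corollary 1.8]{OT} assumes $\lambda_{k+1}\ge ck^2\sqrt{\lambda_k}$, and obtains $k$ clusters with inner conductance at least of order $\lambda_{k+1}/k$. Corollary \ref{corgap} needs only a large ratio $\lambda_{k+1}/\lambda_k$, independent of $k$, and its inner gap is almost $\lambda_{k+1}$. It does not contain their result, however. Our states are weighted measures rather than sets, some mass is lost, and the leak is $O(\lambda_k)$ only on average. \hfill$\diamondsuit$
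\end{remark}

\section{Appendix: elementary facts about the setting.}\label{secapp}

The second equality in \eqref{eqground} is the usual ground state identity. It follows from the polarized form of \eqref{eqform}, because
\begin{multline*}
\big(\varphi(x)f(x)-\varphi(y)f(y)\big)^2-\big(\varphi(x)-\varphi(y)\big)\big(\varphi(x)f(x)^2-\varphi(y)f(y)^2\big)\\=\varphi(x)\varphi(y)\big(f(x)-f(y)\big)^2 .
\end{multline*}

Formula \eqref{eqform} and monotone convergence also give the contraction principle. For two countable families in $\mathbb L^2(\mu)$ such that $\sum_i(g_i(x)-g_i(y))^2\le\sum_l(f_l(x)-f_l(y))^2$ almost everywhere,
\begin{equation}\label{eqcontr}
\sum_i\cE(g_i)\le\sum_l\cE(f_l).
\end{equation}
If the $\varphi_j$ have disjoint supports, at most two of the differences $\varphi_j(x)-\varphi_j(y)$ are non-zero. Hence
\begin{equation}\label{eqdisjoint}
\cE\Big(\sum_jc_j\varphi_j\Big)\le2\sum_jc_j^2\,\cE(\varphi_j).
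\end{equation}

Finally, Assumption (D) provides the compactness we needed. No bound on the kernel is involved.

\begin{lemma}\label{lemcompact}
Under {\rm(D)}, for all $t,c>0$, the sets $\{P_tf:|f|\le1\}$ and $\{f:|f|\le1,\ \cE(f)\le c\}$ are relatively compact in $\mathbb L^2(\mu)$.
\end{lemma}

\begin{proof}
A sequence with $|f_i|\le1$ has a subsequence which converges weakly in $\mathbb L^2(\mu)$. Being uniformly bounded, this subsequence converges against every function of $\mathbb L^1(\mu)$, in particular against $r_t(x,\cdot)$. Along it, $P_tf_i$ converges almost everywhere, hence in $\mathbb L^2(\mu)$. The second set is totally bounded, because $\|f-P_tf\|^2\le t\,\cE(f)$ places it within distance $\sqrt{tc}$ of the first one, for every $t>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aub}
E.~Aubry.
\newblock Finiteness of $\pi_1$ and geometric inequalities in almost positive Ricci curvature.
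\newblock {\em Ann. Sci. \'Ecole Norm. Sup. (4)}, 40:675--695, 2007.

\bibitem{BE}
D.~Bakry and M.~\'Emery.
\newblock Diffusions hypercontractives.
\newblock In {\em S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, pages 177--206. Springer, 1985.

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\newblock {\em Analysis and Geometry of Markov Diffusion Operators}.
\newblock Springer, 2014.

\bibitem{BEGK}
A.~Bovier, M.~Eckhoff, V.~Gayrard, and M.~Klein.
\newblock Metastability and low lying spectra in reversible Markov chains.
\newblock {\em Comm. Math. Phys.}, 228:219--255, 2002.

\bibitem{CR}
G.~Carron and C.~Rose.
\newblock Geometric and spectral estimates based on spectral Ricci curvature assumptions.
\newblock {\em J. Reine Angew. Math.}, 772:121--145, 2021.

\bibitem{CCG}
P.~Cattiaux, P.~Cordero-Encinar, and A.~Guillin.
\newblock Weak functional inequalities for perturbed measures.
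\newblock arXiv:2603.07790, 2026.

\bibitem{CFG}
P.~Cattiaux, M.~Fathi, and A.~Guillin.
\newblock Self-improvement of the Bakry-Emery criterion for Poincar\'e inequalities and Wasserstein contraction using variable curvature bounds.
\newblock arXiv:2002.09221, 2020.

\bibitem{CG}
P.~Cattiaux and A.~Guillin.
\newblock A journey with the integrated $\Gamma2$ criterion and its weak forms.
\newblock arXiv:2201.07475, 2022.

\bibitem{Dav}
E.~B. Davies.
\newblock Metastable states of symmetric Markov semigroups II.
\newblock {\em J. London Math. Soc. (2)}, 26:541--556, 1982.

\bibitem{Gri}
A.~Grigor'yan.
\newblock {\em Heat Kernel and Analysis on Manifolds}.
\newblock Amer. Math. Soc. and International Press, 2009.

\bibitem{Kun}
G.~Kun.
\newblock On sofic approximations of Property (T) groups.
\newblock arXiv:1606.04471, 2016.

\bibitem{Led}
M.~Ledoux.
\newblock Logarithmic Sobolev inequalities for unbounded spin systems revisited.
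\newblock In {\em S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755, pages 167--194. Springer, 2001.

\bibitem{OT}
S.~Oveis Gharan and L.~Trevisan.
\newblock Partitioning into expanders.
\newblock arXiv:1309.3223, 2013.

\bibitem{Q}
Quantum soundness of low-degree testing.
\newblock Preprint, arXiv:2612.50159.

\bibitem{SW}
T.~Saranurak and D.~Wang.
\newblock Expander decomposition and pruning: faster, stronger, and simpler.
\newblock In {\em Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms}, 2019.

\bibitem{Vey}
L.~Veysseire.
\newblock A harmonic mean bound for the spectral gap of the Laplacian on Riemannian manifolds.
\newblock {\em C. R. Math. Acad. Sci. Paris}, 348:1319--1322, 2010.

\end{thebibliography}

\end{document}
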